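\documentclass{llncs}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\def\Rset{\mathbb{R}}
\DeclareMathOperator*{\E}{\rm E}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\cond}{cond}
\newcommand{\e}{\epsilon}
\newcommand{\G}{{\mathcal G}}
\newcommand{\M}{{\mathcal M}}
\newcommand{\F}{{\mathcal F}}

\title{Distributional Stability Theory for Moment Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Sample selection bias is often corrected by reweighting the training
points until certain averages match those of an unbiased sample. The
weights found in this way need not be close to the true ones. This
paper asks when a learning algorithm can nevertheless recover, at
every point, the predictions it would have made without the bias. The
property required is distributional stability for the discrepancy
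distance, which has so far been derived from strongly convex
regularization. We show that it extends well beyond that setting, but
not to all learnable problems. Linear classifiers in $\Rset^d$, with
the zero-one loss and no margin or distributional assumption, admit an
algorithm with excess error $\e$ and stability coefficient
$O((d^2/\e)\log(d/\e))$. Every hypothesis set definable in an
o-minimal structure, such as a fixed neural network architecture,
admits a stable algorithm. In contrast, there is a hypothesis set of
VC-dimension at most three for which no stable algorithm improves on
random guessing. We also characterize the achievable coefficients for
any hypothesis set and any distance, and derive a pointwise bias
correction bound that requires no model of the selection
probabilities.
\end{abstract}

\section{Introduction}

Learning guarantees usually presume that the training sample is
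representative of the population on which the hypothesis will be
used. In many applications, labels are available only for a selected
part of that population \cite{heckman,zadrozny}. The usual remedy is
to reweight the labeled points, with weights computed from unlabeled
data.

Cortes, Mohri, Riley, and Rostamizadeh \cite{cmrr} asked how the use
of such estimated weights affects the hypothesis returned. They called
an algorithm \emph{distributionally stable} if its cost at every point
is a Lipschitz function of the weighted sample, and they proved that
kernel-based regularization is stable for the $l_1$ and $l_2$
distances. This answers the question when the weights are estimated
accurately. But techniques such as kernel mean matching (KMM)
\cite{huang} and discrepancy minimization \cite{mmr} only make certain
averages of the reweighted sample agree with those of the unbiased
one. Very different weights can achieve that. The KMM bound of
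\cite{cmrr} pays for this through the condition number of the kernel
matrix and does not tend to zero (Section~\ref{sec:disc}).

Later work showed that moment matching estimates a given expectation
well \cite{yu,hirshberg}. For the hypothesis itself, pointwise bounds
in terms of the \emph{discrepancy} were proved for kernel-based
regularization with a convex loss \cite{mmr,cm}. These proofs rest on
strong convexity. For general hypothesis sets, finite VC-dimension
suffices for predictions to be stable when one training point is
replaced \cite{dwork,dagan}; see \cite{chakraborty} for related
trade-offs in estimation. This says nothing about two samples with
matching moments and few points in common. Notions of stability that
ask for the very same hypothesis on two samples require finite
Littlestone dimension \cite{alon,chase}, which excludes even
thresholds on the line. To our knowledge, it was not known whether
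stability for the discrepancy is possible for linear classifiers, nor
whether it fails for any learnable hypothesis set.

This paper settles both questions. We give a stable algorithm for
linear classifiers, and for Boolean combinations of them, whose
coefficient is polynomial in the dimension and independent of the
sample size and of any margin (Theorem~\ref{th:linear}). It is a Gibbs
classifier over the hyperplanes spanned by random sample points. With
a different algorithm, we show that stability is achievable for
essentially every finitely parametrized hypothesis set in use
(Theorem~\ref{th:tame}). One might then expect finite VC-dimension to
suffice, as it does for the $l_1$ distance. It does not. We construct
a hypothesis set of VC-dimension at most three on which every accurate
algorithm changes a prediction by a constant amount under some
selection bias that is almost invisible to the discrepancy, even with
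noiseless labels (Theorem~\ref{th:negative}). The obstruction is of
the only possible kind: Theorem~\ref{th:duality} gives a necessary and
sufficient condition for stability that is valid for any distance.

Section~\ref{sec:setting} describes the setting.
Section~\ref{sec:stability} proves the characterization, the two
positive results, and the negative one. Section~\ref{sec:effect}
applies the positive results to bias correction with estimated
weights.

\section{Bias Correction by Moment Matching}
\label{sec:setting}

\subsection{Problem}

Let $X$ be the input space, $Y=\{0,1\}$, and $H$ a set of functions
from $X$ to $Y$. An unbiased sample $U$ consists of $n$ labeled
points. The learner sees all the inputs in $U$, but sees labels only
for a selected subsample $S\subseteq U$. It assigns weights to the
points of $S$ and runs a learning algorithm on the result. We would
like its predictions to be close, everywhere on $X$, to those the same
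algorithm would make if it were trained on all of $U$.

\subsection{Weighted Samples}

A \emph{weighted sample} is a finitely supported distribution $\mu$ on
$X\times Y$. We write $\M$ for the set of weighted samples and
identify an unweighted sample with its uniform distribution.

As in \cite{dwork,dagan}, classifiers may be randomized, since a
deterministic binary prediction cannot vary continuously with the
weights. A randomized classifier is described by the probability
$f(x)\in[0,1]$ with which it predicts $1$. Its cost at $(x,y)$ is
$|f(x)-y|$, and we define
\begin{equation}
R_\mu(f)=\E_{(x,y)\sim\mu}|f(x)-y|,\qquad
\opt(\mu)=\inf_{h\in H}R_\mu(h).
\end{equation}
An \emph{algorithm} is a map $\mu\mapsto f_\mu$ defined on $\M$. It is
\emph{$\e$-accurate} if $R_\mu(f_\mu)\leq\opt(\mu)+\e$ for all
$\mu\in\M$. We do not require $f_\mu$ to be a mixture of elements of
$H$.

\subsection{Discrepancy}
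\label{sec:disc}

For two distributions $\mu,\nu$ on $X\times Y$, let
\begin{align}
\disc_X(\mu,\nu)&=\sup_{h,h'\in H}|\mu(h\neq h')-\nu(h\neq h')|,\\
\disc(\mu,\nu)&=\max\Bigl\{\disc_X(\mu,\nu),\ 
\sup_{h\in H}|R_\mu(h)-R_\nu(h)|\Bigr\}.
\end{align}
The first quantity is the discrepancy for the zero-one loss
\cite{bendavid,mmr} and does not involve the labels. The second also
includes its labeled version \cite{munoz}. The two coincide when $\mu$
and $\nu$ are labeled by the same element of $H$. Both are
pseudometrics bounded by the total variation distance, and they can be
much smaller.

It is not enough to convert matched moments into a distance between
weights. For $m$ training points with feature vectors $\Phi(x_i)$ and
kernel matrix $\mathbf K$, that route gives a bound of order
$(\cond(\mathbf K)/m)^{1/2}$ \cite[Theorem~4]{cmrr}. However,
$\lambda_{\max}(\mathbf K)\geq m\|\frac1m\sum_i\Phi(x_i)\|^2$ and
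$\lambda_{\min}(\mathbf K)\leq\sup_x\|\Phi(x)\|^2$. For a universal
kernel the expected feature vector is non-zero, so that bound stays
away from zero as $m$ grows.

\section{Distributional Stability for the Discrepancy}
\label{sec:stability}

\begin{definition}
Let $\Delta$ be a pseudometric on $\M$. An algorithm is
\emph{$\beta$-stable for $\Delta$} if
\begin{equation}
\forall\mu,\nu\in\M,\ \forall x\in X,\qquad
|f_\mu(x)-f_\nu(x)|\leq\beta\,\Delta(\mu,\nu).
\end{equation}
When $\Delta$ is not mentioned, it is understood to be $\disc$.
\end{definition}

This is the definition of \cite{cmrr}, except that the two weightings
are not confined to one sample fixed in advance. If $m$ points are
fixed, exponential weights over their $m^{O(v)}$ labelings give
$\beta=O(v\log m/\e)$ for any $H$ of VC-dimension $v$. That algorithm
depends on the whole list of points, including those of weight zero.
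Here we ask for one algorithm that sees only the sample it is trained
on, as kernel-based regularization does. Replacing one of $m$ equally
weighted points moves a sample by at most $1/m$ in discrepancy, so a
$\beta$-stable algorithm also has uniform stability $\beta/m$ in the
sense of \cite{bousquet}.

Stability is difficult when two nearby samples give opposite labels to
the same point. A \emph{conflict system} is a pair $(P,\gamma)$, where
$P$ is a finitely supported distribution on $\M$ and the numbers
$\gamma(\mu,\nu,x)\geq0$ satisfy
\begin{equation}
\label{eq:conflict}
\sum_\nu\gamma(\mu,\nu,x)\leq P(\mu)\,\mu(x,1),\qquad
\sum_\mu\gamma(\mu,\nu,x)\leq P(\nu)\,\nu(x,0).
\end{equation}
Thus $\gamma$ matches positive occurrences of each point with negative
ones. The next theorem shows that there is no other obstruction. It is
a metric analogue of the duality between orientations and densities of
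one-inclusion graphs \cite{hlw}.

\begin{theorem}
\label{th:duality}
For any $H$, any pseudometric $\Delta$, and any $\e,\beta\geq0$, there
is an $\e$-accurate algorithm that is $\beta$-stable for $\Delta$ if
and only if every conflict system satisfies
\begin{equation}
\label{eq:duality}
\sum_{\mu,\nu,x}\gamma(\mu,\nu,x)\bigl(1-\beta\Delta(\mu,\nu)\bigr)
\leq\e+\E_{\mu\sim P}[\opt(\mu)].
\end{equation}
\end{theorem}
\begin{proof}
By (\ref{eq:conflict}), any algorithm satisfies
\[
\E_{\mu\sim P}[R_\mu(f_\mu)]\geq
\sum_{\mu,\nu,x}\gamma(\mu,\nu,x)\bigl(1-f_\mu(x)+f_\nu(x)\bigr).
\]
Accuracy bounds the left-hand side from above and stability bounds the
right-hand side from below, which gives (\ref{eq:duality}). The
converse is proved in the Appendix.\qed
\end{proof}

\subsection{Distributional Stability of Linear Classifiers}

The regularization argument cannot be adapted to linear classifiers,
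even on the line. Let $g_I$ be the uniform mixture of the thresholds
located in an interval $I$, and let $I',I''$ be the two halves of $I$.
Then $g_I=(g_{I'}+g_{I''})/2$ and $\|g_{I'}-g_{I''}\|_\infty=1$. A
regularizer that is strongly convex for $\|\cdot\|_\infty$ therefore
increases by a fixed amount on one of the halves. Repeating the
halving shows that it is unbounded. We use instead a prior that moves
with the data.

Let $X=\Rset^d$ and $\tilde x=(x,1)$. For a unit vector
$w\in\Rset^{d+1}$, let $l_w(x)=1$ if $\langle w,\tilde x\rangle>0$ and
$l_w(x)=0$ otherwise. Let $\G$ be a set of Boolean functions of $k$
variables that contains a coordinate projection, and let
\begin{equation}
\label{eq:H}
H=\{g(l_{w_1},\ldots,l_{w_k})\colon g\in\G,\ \|w_i\|=1\}.
\end{equation}
Linear classifiers are the case $k=|\G|=1$. Polytopes, decision trees
with linear splits, and networks of threshold units are also of this
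form. Note that $H$ contains every $l_w$ and is invariant under
translations.

We first consider \emph{smooth} distributions $\mu$, those whose input
marginal has a density. The prior $\pi_\mu$ on $H$ is defined as
follows. Choose $g$ uniformly in $\G$. For each $i\leq k$, draw $d$
independent inputs from $\mu$, called \emph{anchors}, and let $w_i$ be
a unit vector orthogonal to the corresponding vectors $\tilde x$.
Almost surely there are exactly two such vectors, and we choose one by
a fair coin. For $\lambda\geq1$, define the Gibbs classifier
\begin{equation}
\label{eq:gibbs}
G_\mu(x)=\frac1{Z_\mu}\E_{h\sim\pi_\mu}
\bigl[h(x)e^{-\lambda R_\mu(h)}\bigr],\qquad
Z_\mu=\E_{h\sim\pi_\mu}\bigl[e^{-\lambda R_\mu(h)}\bigr].
\end{equation}
The priors $\pi_\mu$ and $\pi_\nu$ can be mutually singular while
$\disc(\mu,\nu)$ is arbitrarily small, so the usual comparison of
densities is not available.

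Both of the following lemmas proceed by rotating one hyperplane. Let
$w,u$ be orthonormal, $w(\theta)=w\cos\theta+u\sin\theta$, and
$l_\theta=l_{w(\theta)}$. For almost every $x$, the function
$\theta\mapsto\langle w(\theta),\tilde x\rangle$ has exactly two zeros
on the circle, $\theta(x)\in[0,\pi)$ and $\theta(x)+\pi$, and changes
sign at both. Let $\kappa_\mu$ be the sum of the distributions of these
two angles when $x$ is drawn from a smooth $\mu$. This measure has
total mass $2$ and no atoms, and
\begin{equation}
\label{eq:pencil}
\kappa_\mu([\theta,\theta'])=\mu(l_\theta\neq l_{\theta'})
\qquad\text{for }0\leq\theta'-\theta\leq\pi.
\end{equation}
The first lemma combines the standard bound for Gibbs classifiers
\cite{catoni} with a continuous form of an argument of Chazelle and
Welzl \cite{cw} that counts the vertices of an arrangement near a
given point.

\begin{lemma}
\label{lem:accuracy}
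For every smooth $\mu$,
\[
R_\mu(G_\mu)\leq\opt(\mu)+\frac{kd\log(4\lambda)+\log|\G|}{\lambda}.
\]
\end{lemma}
\begin{proof}
Fix $h^*=g^*(l_{w_1^*},\ldots,l_{w_k^*})$. Consider one index $i$, with
anchors $x_1,\ldots,x_d$. We rotate $w^0=w_i^*$ so that it meets the
anchors one at a time. Suppose that $j<d$ and that $w^j$ is orthogonal
to $\tilde x_1,\ldots,\tilde x_j$. By Gram--Schmidt, choose a unit
vector $u$ orthogonal to $w^j,\tilde x_1,\ldots,\tilde x_j$, and let
$w^{j+1}$ be the point of angle $\theta(x_{j+1})$ on the circle defined
by $w^j$ and $u$. Then $w^{j+1}$ is orthogonal to
$\tilde x_1,\ldots,\tilde x_{j+1}$. By (\ref{eq:pencil}),
\[
\mu(l_{w^{j+1}}\neq l_{w^j})=\kappa_\mu([0,\theta(x_{j+1})]).
\]
Given $x_1,\ldots,x_j$, this is the continuous distribution function of
$\theta(x_{j+1})$ evaluated at $\theta(x_{j+1})$. It is therefore
uniform on $[0,1]$.

Given all the anchors, the prior selects $g^*$ and the $k$ final vectors
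$w^d$ with probability $2^{-k}/|\G|$. The error of that hypothesis
exceeds $R_\mu(h^*)$ by at most a sum of $kd$ independent uniform
variables. Since $1-e^{-\lambda}\geq1/2$,
\[
Z_\mu\geq\frac{e^{-\lambda R_\mu(h^*)}}{2^k|\G|}
\Bigl(\frac{1-e^{-\lambda}}{\lambda}\Bigr)^{kd}
\geq\frac{e^{-\lambda R_\mu(h^*)}}{|\G|\,(4\lambda)^{kd}}.
\]
Under the distribution $Z_\mu^{-1}e^{-\lambda R_\mu}\pi_\mu$, the mean
of $R_\mu(h)$ is $R_\mu(G_\mu)$ and the mean of $e^{\lambda R_\mu(h)}$
is $1/Z_\mu$. Jensen's inequality gives
$\lambda R_\mu(G_\mu)\leq-\log Z_\mu$. Taking the infimum over $h^*$
completes the proof.\qed
\end{proof}

The normalization $Z_\mu$ can be exponentially small. The point of the
next lemma is that the effect of moving the prior is proportional to
$Z_\mu$.

\begin{lemma}
\label{lem:stability}
For all smooth $\mu,\nu$ and all $x\in X$,
\[
|G_\mu(x)-G_\nu(x)|\leq4kd\lambda\,\disc(\mu,\nu).
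\]
\end{lemma}
\begin{proof}
Let $\delta=\disc(\mu,\nu)$ and $\mu_t=(1-t)\mu+t\nu$ for $t\in[0,1]$.
A subscript $t$ refers to $\mu_t$, and $G_t=G_{\mu_t}(x)$. The joint
distribution of the $kd$ anchors is a polynomial in $t$ and $R_t$ is
affine in $t$, so both expectations in (\ref{eq:gibbs}) can be
differentiated term by term. This gives
\begin{equation}
\label{eq:derivative}
Z_t\frac{dG_t}{dt}=-\lambda\E_{h\sim\pi_t}
\bigl[(h(x)-G_t)(R_\nu(h)-R_\mu(h))e^{-\lambda R_t(h)}\bigr]
+\sum_{j=1}^{kd}T_j.
\end{equation}
Here $T_j$ is the integral of $(h(x)-G_t)e^{-\lambda R_t(h)}$ in which
anchor $j$ is integrated against $\nu-\mu$ and all the other choices are
made as in $\pi_t$. The first term is at most $\lambda\delta Z_t$ in
absolute value.

To bound $T_j$, fix every choice except anchor $j$ and the sign of the
vector $w_i$ to which it belongs. Almost surely, the other $d-1$ anchors
of $w_i$ confine $w_i$ to a circle $w(\theta)$. Let $h_\theta\in H$ be
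the hypothesis obtained when $w_i=w(\theta)$, and let
\[
a(\theta)=e^{-\lambda R_t(h_\theta)},\qquad
\phi(\theta)=(h_\theta(x)-G_t)\,a(\theta),\qquad
A=\int a\,d\kappa_t.
\]
Averaging over the fixed choices, we have
\begin{equation}
\label{eq:conditional}
T_j=\tfrac12\E\Bigl[\int\phi\,d(\kappa_\nu-\kappa_\mu)\Bigr],
\qquad Z_t=\tfrac12\E[A].
\end{equation}

Write $V(\cdot)$ for the total variation of a function around the
circle. The hypotheses $h_\theta$ and $h_{\theta'}$ agree wherever
$l_\theta$ and $l_{\theta'}$ do. Hence, by (\ref{eq:pencil}),
$|R_t(h_\theta)-R_t(h_{\theta'})|\leq\kappa_t([\theta,\theta'])$. In
other words, $\log a$ is $\lambda$-Lipschitz when the circle is
parametrized by $\kappa_t$-mass. It follows that
\[
V(a)\leq\lambda A,\qquad
\max a\leq\min a+\tfrac12V(a)\leq\tfrac12A+\tfrac12\lambda A
\leq\lambda A.
\]
The function $\theta\mapsto h_\theta(x)$ changes value at most twice,
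and $|h_\theta(x)-G_t|\leq1$. Therefore
$V(\phi)\leq V(a)+2\max a\leq3\lambda A$.

Finally, let $D(\theta)=(\kappa_\nu-\kappa_\mu)([0,\theta])$. This
function is continuous and $\pi$-periodic, and $|D|\leq\delta$ by
(\ref{eq:pencil}). Integration by parts around the circle gives
\[
\Bigl|\int\phi\,dD\Bigr|=\Bigl|\int D\,d\phi\Bigr|
\leq\delta V(\phi)\leq3\lambda\delta A.
\]
By (\ref{eq:conditional}), $|T_j|\leq3\lambda\delta Z_t$. Thus
(\ref{eq:derivative}) yields
$|dG_t/dt|\leq(1+3kd)\lambda\delta\leq4kd\lambda\delta$, and we
integrate over $t$.\qed
\end{proof}

\begin{theorem}
\label{th:linear}
Let $H$ be given by (\ref{eq:H}), let $N=kd+\log|\G|$, and let
$\e\in(0,1]$. There is an $\e$-accurate and $\beta$-stable algorithm
with
\[
\beta=\frac{8kdN}{\e}\log\frac{8N}{\e}.
\]
For linear classifiers this is $(8d^2/\e)\log(8d/\e)$. In that case, if
$\e\leq1/4$, every $\e$-accurate and $\beta$-stable algorithm has
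$\beta\geq d/(8\e)$.
\end{theorem}
\begin{proof}
Take $\lambda=(2N/\e)\log(8N/\e)$. Then
$1\leq\log(4\lambda)\leq2\log(8N/\e)$, so the excess error in
Lemma~\ref{lem:accuracy} is at most $\e$, and $4kd\lambda=\beta$.

It remains to pass from smooth distributions to weighted samples. For
$s>0$, let $\mu^s$ be the distribution of $(x+s\xi,y)$, where
$(x,y)\sim\mu$ and $\xi$ is an independent standard Gaussian vector.
Define $f^s_\mu(x)=\E_\xi[G_{\mu^s}(x+s\xi)]$. Since $H$ is invariant
under translations, conditioning on $\xi$ shows that
$\disc(\mu^s,\nu^s)\leq\disc(\mu,\nu)$. By Lemma~\ref{lem:stability},
the algorithm $f^s$ is $\beta$-stable for every $s$. Moreover,
\[
R_\mu(f^s_\mu)=R_{\mu^s}(G_{\mu^s})\leq\opt(\mu^s)+\e.
\]
By slightly lowering its intercepts, we can choose an optimal hypothesis
for $\mu$ whose hyperplanes avoid the finite support of $\mu$. Hence
$\limsup_{s\to0}\opt(\mu^s)\leq\opt(\mu)$. Let $f$ be a cluster point of
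$f^s$ as $s\to0$ in the compact space $[0,1]^{\M\times X}$. Each
stability or accuracy constraint involves finitely many coordinates, so
$f$ is $\beta$-stable and $\e$-accurate.

For the lower bound, take affinely independent points $x_0,\ldots,x_d$.
For $\sigma\in\{0,1\}^d$, let $\mu_\sigma$ give mass $4\e/d$ to each
$(x_i,\sigma_i)$, $i\geq1$, and the remaining mass to $(x_0,0)$. Then
$\opt(\mu_\sigma)=0$. Let $P$ be uniform, and match at $x_i$ the samples
whose labels differ only at $x_i$. This conflict system has total mass
$2\e$, and matched samples have discrepancy at most $4\e/d$.
Inequality~(\ref{eq:duality}) gives $2\e(1-4\beta\e/d)\leq\e$, that is,
$\beta\geq d/(8\e)$.\qed
\end{proof}

The dependence on $\e$ is thus optimal up to the logarithm. For each
$s>0$, the classifier $f^s_\mu$ is an explicit mixture of elements of
$H$, and the smoothing scale $s$ does not enter the stability
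coefficient. The upper bound also holds for linear classifiers composed
with any feature map into $\Rset^d$, since errors and discrepancies
depend only on the images of the samples.

\subsection{Distributional Stability of Parametric Hypothesis Sets}

We now consider $H=\{h_\theta\colon\theta\in\Theta\}$ with
$X\subseteq\Rset^p$ and $\Theta\subseteq\Rset^q$, and allow the
dependence on $\theta$ to be non-linear. We call $H$ \emph{definable} if
$X$, $\Theta$, and $\{(\theta,x)\colon h_\theta(x)=1\}$ are definable in
an o-minimal expansion of the real field. By Wilkie's theorem
\cite{wilkie}, this includes everything specified by a first-order
formula over the reals using arithmetic, comparisons, and the
exponential function. An example is any fixed network built from ReLU,
sigmoid, or softmax units, with unrestricted real weights.

We use three standard facts \cite[Chapters~1, 3 and~5]{vdd}. A definable
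subset of $\Rset$ is a finite union of intervals, where points count as
intervals. In a definable family of such sets, the number of intervals
is bounded. A definable $H$ has finite VC-dimension. By uniform
convergence, the last fact implies that for every $\alpha>0$ there is an
integer $m(\alpha)$ such that every $\mu\in\M$ admits an unweighted
sample $\tilde\mu$ of $m(\alpha)$ points, with repetitions allowed, for
which
\begin{equation}
\label{eq:approx}
\sup_{h\in H}|R_\mu(h)-R_{\tilde\mu}(h)|\leq\alpha.
\end{equation}

The algorithm chooses the parameters one after the other. Each is taken
as small as possible, subject to a random tolerance on the error. Random
tolerances are used in replicable learning \cite{ilps}, and choosing
coordinates in turn is the usual method of definable choice \cite{vdd}.

Since a smallest value need not exist, we use the following notation.
For definable $K,E\subseteq\Rset$, let $[E]_K=1$ if
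$K\cap(-\infty,s]\subseteq E$ for some $s\in K$, and $[E]_K=0$
otherwise. If $K$ has a minimum, this tests whether the minimum is in
$E$. If $K$ is non-empty and has no minimum, it tests whether $E$
contains an open interval with left endpoint $\inf K$, and exactly one
of $E$ and its complement does. So for $K\neq\emptyset$, the map
$E\mapsto[E]_K$ is a $\{0,1\}$-valued finitely additive probability with
$[K]_K=1$. For $K=\emptyset$ it is zero. In both cases it extends
linearly to definable functions $g$ taking finitely many values, with
$|[g]_K|\leq\sup|g|$. For an initial segment $I$ of $\Rset$,
\begin{equation}
\label{eq:segment}
[I]_K=1\iff I\cap K\neq\emptyset.
\end{equation}

Let $t_1,\ldots,t_q$ be independent, with $t_r$ uniform on
$[(q-r)\e/q,(q-r+1)\e/q]$, so that $0\leq t_q\leq\cdots\leq t_1\leq\e$.
Let $F\colon\Rset^r\to\Rset\cup\{\infty\}$ be definable with finitely
many values, and let $E\subseteq\Rset^r$ be definable. Write $F_s$ and
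$E_s$ for the sections obtained by fixing the first coordinate at $s$.
We define $Q_r(F,E)\in\{0,1\}$, which depends on $t_1,\ldots,t_r$, by
recursion. For $r=0$, it is $1$ exactly when $E\neq\emptyset$. For
$r\geq1$,
\begin{equation}
\label{eq:recursion}
Q_r(F,E)=\bigl[\{s\colon Q_{r-1}(F_s,E_s)=1\}\bigr]_{K(F)},\qquad
K(F)=\{s\colon\min F_s\leq t_r\}.
\end{equation}
By induction, $Q_r(F,E)=1$ is a first-order condition on the $t_i$ and
on the parameters defining $F$ and $E$. So the set in brackets is
definable and the recursion makes sense.

For $\mu\in\M$, let $F^\mu(\theta)=R_\mu(h_\theta)-\opt(\mu)$ on
$\Theta$ and $F^\mu=\infty$ elsewhere. Let
$E^x=\{\theta\in\Theta\colon h_\theta(x)=1\}$. The algorithm is
\begin{equation}
\label{eq:lex}
f_\mu(x)=\E_t[Q_q(F^\mu,E^x)].
\end{equation}

\begin{lemma}
\label{lem:lex-accuracy}
The algorithm (\ref{eq:lex}) is $\e$-accurate.
\end{lemma}
\begin{proof}
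Fix $t$. We claim that if $r\geq1$ and $\min F\leq t_r$, then
$Q_r(F,\cdot)$ is a $\{0,1\}$-valued finitely additive probability that
gives mass one to $\{F\leq t_1\}$. For $r=1$, this holds because
$K(F)=\{F\leq t_1\}$. For $r>1$, the set $K(F)$ is non-empty and each
$s\in K(F)$ satisfies $\min F_s\leq t_r\leq t_{r-1}$. The claim then
follows from (\ref{eq:recursion}) by induction.

Apply the claim to $F^\mu$, whose minimum is zero. A finite intersection
of sets of mass one is non-empty. So there is a $\theta$ with
$F^\mu(\theta)\leq\e$ and $h_\theta(x)=Q_q(F^\mu,E^x)$ for every input
$x$ in the support of $\mu$. Averaging over $t$ proves the lemma.\qed
\end{proof}

\begin{lemma}
\label{lem:lex-continuity}
There is a function $\omega$ with $\omega(\delta)\to0$ as $\delta\to0$
such that the algorithm (\ref{eq:lex}) satisfies
$\sup_x|f_\mu(x)-f_\nu(x)|\leq\omega(\delta)$ whenever
$\disc(\mu,\nu)\leq\delta$.
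\end{lemma}
\begin{proof}
Let $\F_r$ be the set of functions on $\Rset^r$ obtained from some
$F^\mu+c$, with $\mu\in\M$ and $c\in\Rset$, by fixing the first $q-r$
coordinates. Write $\|F-F'\|\leq\delta$ if $F$ and $F'$ are finite on the
same set and differ there by at most $\delta$. Let $\omega_r(\delta)$ be
the supremum of
\[
\bigl|\E_t[Q_r(F,E)]-\E_t[Q_r(F',E)]\bigr|
\]
over $F,F'\in\F_r$ with $\|F-F'\|\leq\delta$, and over sets $E$ obtained
from some $E^x$ by fixing the first $q-r$ coordinates. Clearly
$\omega_0=0$. We show by induction that $\omega_r(\delta)\to0$ as
$\delta\to0$. The lemma then follows with
$\omega(\delta)=\omega_q(2\delta)$.

Fix $\alpha\geq\delta$ and $F,F',E$ as above. By (\ref{eq:approx}), there
is an $\tilde F\in\F_r$ that comes from an unweighted sample of
$m(\alpha)$ points and satisfies $\|F-\tilde F\|\leq\alpha$. Then
$\|F'-\tilde F\|\leq2\alpha$. Let
\[
g(s)=\E_{t_1,\ldots,t_{r-1}}[Q_{r-1}(F_s,E_s)],
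\]
and define $g'$ and $\tilde g$ in the same way from $F'$ and $\tilde F$.
Only the position of each $t_i$ among the finitely many values of $F$
matters, so $g$ is a finite convex combination of indicators of
definable sets. By linearity,
\[
\E_t[Q_r(F,E)]=\E_{t_r}\bigl[[g]_{K(F)}\bigr],\qquad
\E_t[Q_r(F',E)]=\E_{t_r}\bigl[[g']_{K(F')}\bigr].
\]
Both $g$ and $g'$ are uniformly within $\omega_{r-1}(2\alpha)$ of
$\tilde g$. We may therefore replace both by $\tilde g$ at a total cost
of $2\omega_{r-1}(2\alpha)$.

The sets whose indicators make up $\tilde g$ belong to one definable
family that depends only on $r$ and $\alpha$. Its parameters are the
$m(\alpha)$ labeled points, the additive constant, the fixed coordinates,
$x$, and $t$. Each of these sets is thus a disjoint union of at most
$M_r(\alpha)$ intervals, for some finite $M_r(\alpha)$. Its indicator is
a signed sum of at most $2M_r(\alpha)$ indicators of initial segments.
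For a non-empty initial segment $I$, (\ref{eq:segment}) gives
\[
\E_{t_r}\bigl[[I]_{K(F)}\bigr]
=\Pr\Bigl[\min_{I\times\Rset^{r-1}}F\leq t_r\Bigr].
\]
The density of $t_r$ is at most $q/\e$, so this probability changes by at
most $q\delta/\e$ when $F$ is replaced by $F'$. Altogether,
\[
\omega_r(\delta)\leq2\omega_{r-1}(2\alpha)+2M_r(\alpha)\,q\delta/\e.
\]
Letting $\delta\to0$ and then $\alpha\to0$ completes the induction.\qed
\end{proof}

\begin{theorem}
\label{th:tame}
For every definable $H$ and every $\e>0$, there is an $\e$-accurate
algorithm that is $\beta$-stable for some finite $\beta$.
\end{theorem}
\begin{proof}
Let $f$ be the algorithm (\ref{eq:lex}) with $\e/2$ in place of $\e$, and
choose $\delta>0$ with $\omega(\delta)\leq\e/2$. As in McShane's
extension theorem \cite{mcshane}, set
\[
\bar f_\mu(x)=\inf_{\nu\in\M}
\bigl\{f_\nu(x)+\disc(\mu,\nu)/\delta\bigr\}.
\]
This algorithm is $1/\delta$-stable and $0\leq\bar f_\mu\leq f_\mu$. A
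term with $\disc(\mu,\nu)\leq\delta$ is at least $f_\mu(x)-\e/2$ by
Lemma~\ref{lem:lex-continuity}, and every other term exceeds $1$. Thus
$\bar f_\mu\geq f_\mu-\e/2$, and $\bar f$ is $\e$-accurate by
Lemma~\ref{lem:lex-accuracy}.\qed
\end{proof}

The proof never uses $\disc_X$. The theorem therefore also holds for the
weaker distance $\sup_h|R_\mu(h)-R_\nu(h)|$.

\subsection{A Learnable Hypothesis Set with No Stable Algorithm}

Every hypothesis set of finite VC-dimension has accurate algorithms that
are stable for the $l_1$ distance: it suffices to average an empirical
risk minimizer over samples of a fixed size drawn from $\mu$. We now show
that the corresponding statement for the discrepancy is false. The
construction uses finite graphs that look like trees at small scales. The
counting argument is related to the proof that such graphs fail
Property~A \cite{willett}.

Fix $m\geq2$. Free groups are residually finite, so there is a finite
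group with generators $a_1,\ldots,a_m$ in which no non-empty reduced word
of length at most $6m$ is trivial. Let $\Gamma_m$ be its Cayley graph,
with an edge of \emph{mark} $j$ directed from $v$ to $va_j$. Each vertex
has one incoming and one outgoing edge of each mark. The underlying
undirected graph has no cycle of length at most $6m$, and we denote its
distance by $\rho$. For an edge $e$, let $e^+$ be its head, $e^-$ its
tail, and $j(e)$ its mark.

Let $X$ be the disjoint union of the edge sets of all the $\Gamma_m$. For
each vertex $u$ of each $\Gamma_m$, the set $H$ contains a hypothesis
$h_u$. It is zero outside $\Gamma_m$, and on $\Gamma_m$ it is defined by
\begin{equation}
\label{eq:hu}
h_u(e)=1\iff\rho(u,e^+)<j(e)\ \text{ and }\ \rho(u,e^-)=\rho(u,e^+)+1.
\end{equation}
In words, $e$ is positive if it points toward $u$ and is closer to $u$
than its mark.

\begin{lemma}
\label{lem:vc}
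The VC-dimension of $H$ is at most three.
\end{lemma}
\begin{proof}
Suppose that four edges are shattered. Some $h_{u_0}$ is positive on all
of them, so they lie in one graph $\Gamma_m$ and their heads are within
distance $m-1$ of $u_0$. The ball $T$ of radius $2m$ around $u_0$ contains
the four edges and every $u$ for which $h_u$ is positive on one of them.
There are no short cycles, so $T$ is a tree, and the distance in $T$
agrees with $\rho$ whenever either is at most $m$. For $u\in T$ we may
thus evaluate (\ref{eq:hu}) with the tree distance $\rho_T$.

A \emph{branch} at a vertex $c$ consists of an edge at $c$ and everything
beyond it in $T$, excluding $c$. There is a vertex $c$ at which each
branch contains at most two of the four edges. To find it, keep stepping
into a branch that contains at least three. After such a step the branch
behind contains at most two, so the walk never turns back and must stop.
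We can then split the four edges into two pairs so that no branch at $c$
meets both pairs.

Let $r(e)=j(e)-\rho_T(c,e^+)$ if $e$ points toward $c$, and $r(e)=0$
otherwise. If $u\in T$ is outside the branch containing $e$, the path from
$u$ to $e$ passes through $c$, so $h_u(e)=1$ if and only if
$\rho_T(u,c)<r(e)$. In each pair, give the label $0$ to an edge with the
larger value of $r$ and the label $1$ to the other. If $h_u$ realizes this
labeling, then $u$ lies in a branch meeting the first pair and also in a
branch meeting the second. This is impossible.\qed
\end{proof}

For a vertex $v$ of $\Gamma_m$, let $\mu_v$ be the unweighted sample of
the $2m$ edges at $v$, with incoming edges labeled $1$ and outgoing edges
labeled $0$. These are the labels given by $h_v$, so $\opt(\mu_v)=0$.

\begin{lemma}
\label{lem:close}
If $v$ and $v'$ are adjacent in $\Gamma_m$, then
$\disc(\mu_v,\mu_{v'})\leq3/m$.
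\end{lemma}
\begin{proof}
Index the edges at a vertex by their direction and mark. For $r\geq0$, let
$\tau_r$ be the pattern that is $1$ on the incoming edges of mark greater
than $r$ and $0$ on all the others. Let $u$ be a vertex of $\Gamma_m$ and
$r=\rho(u,v)$. If $r>m$, then $h_u$ and $\tau_r$ both vanish on the edges
at $v$. If $r\leq m$, every edge at $v$ leads to a vertex at distance
$r+1$ from $u$, except for the first edge of the shortest path to $u$. By
(\ref{eq:hu}), $h_u$ agrees with $\tau_r$ except possibly on that edge.

Since $|\rho(u,v)-\rho(u,v')|\leq1$, the patterns at $v$ and $v'$ differ
in at most one index. Hence the values of $h_u$ at $v$ and at $v'$ differ
in at most three of the $2m$ indices. The labels agree at every index, and
hypotheses from the other graphs vanish on both samples. So errors differ
by at most $3/(2m)$ and disagreements by at most $6/(2m)$.\qed
\end{proof}

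\begin{theorem}
\label{th:negative}
The hypothesis set $H$ has VC-dimension at most three, and for $\e<1/2$ it
has no $\e$-accurate algorithm with a finite stability coefficient. More
precisely, for every $\e$-accurate algorithm and every $m\geq2$, there are
a sample $U$ of at most $4m$ points labeled by an element of $H$, and a
subsample $S\subseteq U$ with $|S|\geq|U|/3$, such that
\[
\disc(S,U)\leq\frac4m\qquad\text{and}\qquad
\sup_x|f_S(x)-f_U(x)|\geq\frac{1-2\e}{3}.
\]
\end{theorem}
\begin{proof}
The bound on the dimension is Lemma~\ref{lem:vc}. Write $f_v$ for
$f_{\mu_v}$. Each edge $e$ of $\Gamma_m$ has label $1$ in $\mu_{e^+}$ and
label $0$ in $\mu_{e^-}$. Averaging uniformly over vertices and over
edges,
\[
\e\geq\E_v[R_{\mu_v}(f_v)]
=\tfrac12\E_e\bigl[1-f_{e^+}(e)+f_{e^-}(e)\bigr].
\]
So some edge $e$, with $v=e^+$ and $v'=e^-$, has
$f_v(e)-f_{v'}(e)\geq1-2\e$.

By the proof of Lemma~\ref{lem:close}, $h_v$ and $h_{v'}$ agree on the
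edges at $v'$, except on $e$ and on the incoming edge of mark $1$. Remove
these two edges from $\mu_{v'}$ to obtain a sample $S'$ of $2m-2$ points,
which is disjoint from $\mu_v$. Let $U'$ be the union of $\mu_v$ and $S'$.
It is labeled by $h_v$. We have $\disc(S',\mu_{v'})\leq1/m$, and thus
$\disc(S',\mu_v)\leq4/m$. As a mixture of $\mu_v$ and $S'$, the sample
$U'$ is within $4/m$ of both. The three pairs
\[
(S,U)=(\mu_v,U'),\quad(S',U'),\quad(S',\mu_{v'})
\]
therefore satisfy the conditions on sizes, labels, and discrepancy. They
form a chain from $\mu_v$ to $\mu_{v'}$, so for one of them the
predictions at $e$ differ by at least $(1-2\e)/3$. Letting $m\to\infty$
rules out any finite coefficient.\qed
\end{proof}

The constant algorithm $f_\mu=1/2$ is $1/2$-accurate and $0$-stable, so
the range of $\e$ cannot be enlarged. The theorem excludes every modulus
of continuity, not only a linear one. Matching the moments of several
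hypotheses at once does not help either. The proof of
Lemma~\ref{lem:close} shows that the means under $\mu_v$ and $\mu_{v'}$ of
any Boolean function of the label and of $k$ hypotheses differ by at most
$3k/(2m)$.

\section{Effect of Estimation Error for Discrepancy Minimization}
\label{sec:effect}

We return to bias correction. Let $S_W$ denote the sample $S$ weighted by
a probability vector $W$. If $U$ is labeled by an element of $H$, a
$\beta$-stable algorithm satisfies
\begin{equation}
\label{eq:certificate}
\sup_x|f_{S_W}(x)-f_U(x)|\leq\beta\disc_X(S_W,U).
\end{equation}
This holds however $S$ was selected, and the right-hand side depends only
on unlabeled data. Theorems~\ref{th:linear} and~\ref{th:tame} provide such
a guarantee for the usual hypothesis sets, while
Theorem~\ref{th:negative} shows that learnability alone does not.

The next theorem allows noisy labels and gives a rate. Fix the inputs
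$x_1,\ldots,x_n$ of $U$, and let $s_i=1$ if the $i$th point is selected.
Assume that $s_1,\ldots,s_n,y_1,\ldots,y_n$ are independent and that
\begin{equation}
\label{eq:model}
p_i=\Pr[s_i=1]\geq1/B,\qquad\Pr[y_i=1]=\E_{g\sim Q}[g(x_i)]
\end{equation}
for some distribution $Q$ on $H$. The $p_i$ are otherwise arbitrary, and
the learner knows neither them nor $B$ nor $Q$. For linear classifiers,
the condition on the labels covers the logistic and probit models, which
correspond to a random intercept.

Let $v\geq1$ be an upper bound on the VC-dimension of $H$, and let
$\widehat W$ minimize
\begin{equation}
J(W)=\disc_X(S_W,U)+\sqrt v\,\|W\|_2
\end{equation}
over the probability vectors supported on $S$. Let $W^*$ be the perfect
reweighting, with $W_i^*$ proportional to $s_i/p_i$. If $S$ is empty, both
weighted samples are defined arbitrarily.

\begin{theorem}
\label{th:effect}
There is an absolute constant $C$ such that, under (\ref{eq:model}), every
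$\beta$-stable algorithm satisfies
\[
\E\Bigl[\sup_x|f_{S_{\widehat W}}(x)-f_U(x)|\Bigr]
+\E\Bigl[\sup_x|f_{S_{\widehat W}}(x)-f_{S_{W^*}}(x)|\Bigr]
\leq C\beta\sqrt{\frac{Bv}{n}}.
\]
\end{theorem}
\begin{proof}
Below, $C$ may change from line to line. We use symmetrization together
with the chaining bound
$\E\sup_g|\sum_i\sigma_ia_ig(z_i)|\leq C\sqrt v\,\|a\|_2$. This bound
holds for independent random signs $\sigma_i$, fixed points $z_i$, fixed
reals $a_i$, and any class of binary functions of VC-dimension $O(v)$
\cite[Sections~2.2 and~2.6]{vw}. It applies to the losses of the elements
of $H$ and to their pairwise disagreements.

Let $W$ be $\widehat W$ or $W^*$, and condition on the $s_i$, which
determine $W$. By (\ref{eq:model}),
$\Pr[h(x_i)\neq y_i]=\Pr_{g\sim Q}[h(x_i)\neq g(x_i)]$. So for every $h$,
the conditional means of $R_{S_W}(h)$ and $R_U(h)$ differ by at most
$\disc_X(S_W,U)$. The expected uniform deviations from these means are at
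most $C\sqrt v\,\|W\|_2$ and $C\sqrt{v/n}$. Since $\|W\|_2\geq n^{-1/2}$,
\begin{equation}
\label{eq:J}
\E[\disc(S_W,U)\mid s_1,\ldots,s_n]\leq CJ(W)\leq CJ(W^*).
\end{equation}

Let $a_i=s_i/(np_i)$ and $A=\sum_ia_i$, so that $W^*=a/A$. Then
$\E[a_i]=1/n$, and both $\E\|a\|_2^2$ and $\E(A-1)^2$ are at most $B/n$.
The quantity
\[
D=\sup_{h,h'\in H}\Bigl|\sum_i(a_i-1/n)\,1_{h(x_i)\neq h'(x_i)}\Bigr|
\]
has expectation at most $C\sqrt v\,\E\|a\|_2\leq C\sqrt{Bv/n}$. When
$A\geq1/2$, we use (\ref{eq:J}) and
\[
J(W^*)\leq D+|A-1|+2\sqrt v\,\|a\|_2.
\]
The event $A<1/2$ has probability at most
$\min\{1,4B/n\}\leq2\sqrt{B/n}$, and there we use $\disc\leq1$. Thus
$\E[\disc(S_W,U)]\leq C\sqrt{Bv/n}$ for both choices of $W$. Stability and
the triangle inequality complete the proof.\qed
\end{proof}

For linear classifiers, Theorems~\ref{th:linear} and~\ref{th:effect} give
an $\e$-accurate algorithm for which the expected effect of estimating the
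weights, on the worst prediction, is
$O\bigl((d^{5/2}/\e)\log(d/\e)\sqrt{B/n}\bigr)$. The bounds of
\cite{cmrr} depend on a condition number or on the smallest mass of a
cluster. Neither appears here, and $\widehat W$ is not required to
approach $W^*$. In exchange, we have made the assumption
(\ref{eq:model}) on the labels.

\section{Conclusion}

Matching moments can correct a learner's predictions at every point
without recovering the true weights. We showed that this requires neither
convexity nor a margin. It is possible with a polynomial coefficient for
linear classifiers and their Boolean combinations, and with a finite
coefficient for every definable hypothesis set. It is nevertheless a
strictly stronger requirement than learnability.

Some questions remain. Our bounds for linear classifiers differ by a
factor of order $d\log(d/\e)$, we have no polynomial bound for general
definable sets, and we make no claim of computational efficiency. We also
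do not know whether every set of finite VC-dimension admits a stable
algorithm once the moments of some other, suitably chosen, family of finite
VC-dimension are matched.

\appendix

\section{Proof of Theorem~\ref{th:duality}}

\begin{proof}
It remains to show that (\ref{eq:duality}) is sufficient. The algorithms
that are $\beta$-stable for $\Delta$ form a compact convex subset of
$[0,1]^{\M\times X}$, and each accuracy constraint is closed. It is
therefore enough to find a stable algorithm that is $\e$-accurate on a given
finite set $\M_0\subseteq\M$. The errors $R_\mu(f_\mu)$ are continuous and
affine in $f$. By the minimax theorem, it is then enough to find, for each
distribution $P$ on $\M_0$, a stable algorithm with
\begin{equation}
\label{eq:goal}
\E_{\mu\sim P}[R_\mu(f_\mu)]\leq\e+\E_{\mu\sim P}[\opt(\mu)].
\end{equation}

Fix an input $x$ that occurs in some sample of $\M_0$. Let $V_x$ be the
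maximum of $\sum_{\mu,\nu}\gamma(\mu,\nu,x)(1-\beta\Delta(\mu,\nu))$ over
non-negative $\gamma(\cdot,\cdot,x)$ satisfying (\ref{eq:conflict}). By
linear programming duality, there are numbers $a_\mu,b_\nu\geq0$, for
$\mu,\nu\in\M_0$, such that
\[
a_\mu+b_\nu\geq1-\beta\Delta(\mu,\nu),\qquad
V_x=\sum_{\mu\in\M_0}P(\mu)\bigl(\mu(x,1)\,a_\mu+\mu(x,0)\,b_\mu\bigr).
\]
For every $\mu\in\M$, define
\[
f_\mu(x)=\min\Bigl\{1,\ \min_{\nu\in\M_0}
\bigl(b_\nu+\beta\Delta(\mu,\nu)\bigr)\Bigr\}.
\]
At inputs that occur in no sample of $\M_0$, let $f_\mu=0$. This algorithm
is $\beta$-stable for $\Delta$. For $\mu\in\M_0$ it satisfies
$f_\mu(x)\leq b_\mu$ and $1-f_\mu(x)\leq a_\mu$. Hence
$\E_{\mu\sim P}[R_\mu(f_\mu)]\leq\sum_xV_x$. The maximizers for the different
inputs $x$ together form a conflict system, so (\ref{eq:duality}) bounds
$\sum_xV_x$ by the right-hand side of (\ref{eq:goal}).\qed
\end{proof}

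\end{document}
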